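# A Short Proof of the Transferability PAC Bound for Flat Adversarial Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transfer-based attack builds an adversarial example (AE) on surrogate models and applies it to an unseen target. Zheng, Wu, Fan, Huang and Wu bound the target risk of an AE by its worst empirical surrogate risk in a neighborhood, a model discrepancy, and an explicit confidence term. Their argument applies a PAC-Bayes theorem to an infinite grid of Gaussian priors. We give a short proof, with the same constants, whose only concentration input is Hoeffding's lemma. The theorem as stated concerns a fixed AE and takes a few lines. The simultaneous version, which the original argument aims at and which covers AEs computed from the surrogates, follows from a single Gaussian integral under the two conditions that argument uses. Our proof also accounts for a tail term dropped there. An example shows that the simultaneous version is false if both conditions are omitted.

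**Index Terms**—Adversarial transferability, flatness, model discrepancy, Hoeffding's lemma.

## I. Introduction

An adversarial example crafted against one neural network often misleads others. Black-box attacks exploit this by optimizing the example on surrogate models. Such an attack can fail because the example overfits the sampled surrogates, or because the surrogates behave differently from the target.

The main theorem of Zheng et al. [1, Theorem 4] controls both failures in one inequality. Most of its proof concerns overfitting and follows the analysis of sharpness-aware minimization [2]. It builds a grid of prior variances, bounds the perturbation norm to locate a good grid point, and pays for that point in a weighted union bound. *Does the theorem need any of this machinery?*

We show that it does not. The transferability gap is bounded by evaluating a supremum at one point (cf. Theorem 1). For the surrogate risk, the key observation is that the attack budget is known before the surrogates are drawn. One Gaussian integral, with width determined by the budget, then controls all candidate AEs at once (cf. Theorem 2). Adding the two estimates gives the transferability bound (cf. Theorem 3).

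**Contributions** This paper does three things.

- It proves [1, Theorem 4] as stated, without the noise assumption introduced in the original proof.
- It proves the simultaneous version with the same explicit confidence term. The proof uses no PAC-Bayes theorem and no union bound.
- It settles the scope of the simultaneous version. The Euclidean budget used in the original proof cannot be replaced by an $L_\infty$ budget of the same radius (cf. Proposition 1).

## II. Related Work

**PAC-Bayesian sharpness bounds** The proof in [1] adapts that of Foret et al. [2], which builds on McAllester's theorem [3] and on Chatterji et al. [4]. The noise assumption below also comes from [2]. Later variants, such as [5], [6], retain a union bound over priors.

**Exponential-moment arguments** Integrating Hoeffding's lemma against a fixed measure and then changing measure is Catoni's method [7]; see Alquier [8, Section 2.1]. Our Lemma 1 is a direct Gaussian instance of it, and we claim no new concentration principle. The variance we choose is the familiar output variance of a power-constrained Gaussian channel [9, Chapter 9]. Our tail threshold is that of Laurent and Massart [10]. What we add is that these choices yield the full bound of [1] with no grid of priors.

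**Covering arguments** Norton and Royset [11] give a short proof of a bound of the same shape. They cover the domain by small balls and select the point of largest population risk in each. This needs no noise assumption, but does not give the confidence term of [1] in high dimension (cf. Section IV-E).

**Localized discrepancies** The gap bound of [1] is modeled on the domain adaptation analysis of Wang and Mao [12]. We use the same variational idea with the intermediate optimizations removed.

## III. Preliminaries

### A. Transfer-Based Adversarial Attack

Fix an input $x\in\mathbb R^d$, a label $y$, and a budget $\gamma\ge0$. Write $\ell_w(z)=\ell(f(z,w),y)$ for the attack loss of model $w$ at $z\in\mathbb R^d$. We take it to be jointly measurable and $[0,1]$-valued, as in the PAC model of [1, Section III-B]. Boundedness cannot be omitted (cf. Remark 1).

Let $P_{\mathcal S}$ and $P_{\mathcal T}$ be the surrogate and target model distributions. Draw $w_1,\dots,w_K$ independently from $P_{\mathcal S}$, with $K\ge2$. The surrogate, target and empirical risks are

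$$
R_{\mathcal S}(z)=\mathbb E_{P_{\mathcal S}}\ell_w(z),\qquad
R_{\mathcal T}(z)=\mathbb E_{P_{\mathcal T}}\ell_w(z),\qquad
R_{\hat{\mathcal S}}(z)=\frac1K\sum_{k=1}^K\ell_{w_k}(z).
$$

For $r\ge0$ and $\rho>0$, set

$$
\hat{\mathcal X}_r=\{\hat x:\|\hat x-x\|_\infty\le\gamma,\ R_{\mathcal S}(\hat x)\le r\},\qquad
M(\hat x)=\sup_{\|\epsilon\|_2\le\rho}R_{\hat{\mathcal S}}(\hat x+\epsilon).
$$

Below, an unsubscripted $\mathbb E$ averages over the sampled models, and $\mathbb E_g$ averages over an independent $g\sim\mathcal N(0,I_d)$.

### B. Hoeffding's Lemma

Hoeffding's lemma [13] states that a random variable $X\in[0,1]$ with mean $\mu$ satisfies $\mathbb E e^{s(\mu-X)}\le e^{s^2/8}$ for all real $s$. Put $\Delta=R_{\mathcal S}-R_{\hat{\mathcal S}}$. Taking $s=4t$ and using independence gives

$$
\mathbb E\,e^{4Kt(\Delta(z)-t)}\le e^{-2Kt^2}\qquad(z\in\mathbb R^d,\ t>0). \tag{1}
$$

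In particular, Markov's inequality gives

$$
\Pr[\Delta(z)\ge t]\le e^{-2Kt^2}. \tag{2}
$$

### C. Adversarial Model Discrepancy

Let $\phi:\mathbb R_+\to\mathbb R$ be convex and lower semicontinuous with $\phi(1)=0$. Its Fenchel conjugate satisfies $\phi^*(s)\ge s-\phi(1)=s$.

**Definition 1 (Adversarial model discrepancy [1]).** With

$$
I_z(s)=\inf_{\alpha\in\mathbb R}\big\{\mathbb E_{P_{\mathcal S}}\phi^*(s\ell_w(z)+\alpha)-\alpha\big\},
$$

define

$$
\mathrm D=\mathrm D_\phi^{\hat{\mathcal X}_r}(P_{\mathcal T}\|P_{\mathcal S})
=\sup_{z\in\hat{\mathcal X}_r,\ s\in\mathbb R}\{sR_{\mathcal T}(z)-I_z(s)\}.
$$

We call $c_1,c_2\ge0$ *admissible at* $\hat x$ if they satisfy the constraint of [1],

$$
I_{\hat x}(c_1)-c_1R_{\mathcal S}(\hat x)\le c_1c_2R_{\mathcal S}(\hat x). \tag{3}
$$

When $c_1=0$, we read $\mathrm D/c_1$ as $+\infty$.

## IV. A Short Route to the Transferability Guarantee

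We first fix the meaning of the guarantee (Section IV-A). We then bound the transferability gap and the surrogate risk (Sections IV-B and IV-C), combine them (Section IV-D), and compare proofs (Section IV-E). Appendix A contains the whole proof. Appendix B contains complements on which it does not depend.

### A. Formalizing the Guarantee

Fix $0<\delta<1$ and a radius $\Gamma\ge0$. Put

$$
a=\sqrt{\frac{\log K}{d}},\qquad v_0=(1+a)^2,\qquad
H(v)=\frac d2\log\Big(1+\frac{v\,\Gamma^2}{\rho^2}\Big),
$$

and

$$
\varepsilon(\Gamma)=\sqrt{\frac{H(v_0)+\log(K/\delta)+C}{2(K-1)}}, \tag{4}
$$

where

$$
C=\tfrac12+2\log\Big(2+3d+6r^2K+4d\log\big(\sqrt d+\sqrt{\log K}\big)\Big).
$$

The confidence term of [1] is exactly $\varepsilon_{\rm PAC}=\varepsilon(\gamma)$. All we need about $C$ is that $C\ge\frac12+2\log7>4$, which holds because $\log(1+\sqrt{\log2})>\frac12$.

The statement in [1] chooses $\hat x$ first and then draws the surrogates. An attacker works in the opposite order, so one also wants a single event on which the bound holds for all $\hat x$. The PAC-Bayesian argument of [1] is of this simultaneous kind. It uses two conditions that are absent from the statement:

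- **(E)** $\|\hat x-x\|_2\le\Gamma$. The original argument uses this with $\Gamma=\gamma$, although $\hat{\mathcal X}_r$ is defined by the $L_\infty$ norm.
- **(N)** $R_{\mathcal S}(\hat x)\le\mathbb E_gR_{\mathcal S}(\hat x+\sigma g)$ for $\sigma>0$. The original argument assumes this at the outset, before choosing $\sigma$.

We prove both versions. The stated version needs neither condition.

### B. Bound on the Transferability Gap

**Theorem 1 (Transferability gap bound).** *If $\hat x\in\hat{\mathcal X}_r$ and $c_1,c_2$ are admissible at $\hat x$, then*

$$
R_{\mathcal T}(\hat x)-R_{\mathcal S}(\hat x)\le\frac{\mathrm D}{c_1}+c_2r.
$$

This estimate is deterministic, so it applies equally to an AE that depends on the sample.

### C. Bound on the Surrogate Adversarial Risk

**Theorem 2 (Surrogate risk bound).**

*(i) For each fixed $\hat x$, with probability at least $1-\delta$,*

$$
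R_{\mathcal S}(\hat x)\le M(\hat x)+\varepsilon(\Gamma). \tag{5}
$$

*(ii) With probability at least $1-\delta$, inequality (5) holds simultaneously for every $\hat x$ satisfying (E) and (N).*

For (ii), we integrate the exponential in (1) against one Gaussian weight centered at $x$. The integral is at most $1$ with high probability. Recentering it at any $\hat x$ and applying Jensen's inequality bounds the average of $\Delta$ around $\hat x$.

### D. Transferability Guarantees

Adding Theorems 1 and 2 gives the main result.

**Theorem 3 (Transferability PAC bound).** *Consider the inequality*

$$
R_{\mathcal T}(\hat x)\le\sup_{\|\epsilon\|_2\le\rho}R_{\hat{\mathcal S}}(\hat x+\epsilon)
+\frac1{c_1}\mathrm D_\phi^{\hat{\mathcal X}_r}(P_{\mathcal T}\|P_{\mathcal S})+c_2r+\varepsilon(\Gamma). \tag{6}
$$

*(i) For every $\hat x\in\hat{\mathcal X}_r$ and all $c_1,c_2$ admissible at $\hat x$, it holds with probability at least $1-\delta$.*

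*(ii) With probability at least $1-\delta$, it holds simultaneously for all $\hat x\in\hat{\mathcal X}_r$ satisfying (E) and (N), and all $c_1,c_2$ admissible at $\hat x$.*

With $\Gamma=\gamma$, part (i) is [1, Theorem 4], and part (ii) is its simultaneous form under the conditions used in its proof. With $\Gamma=\gamma\sqrt d$, condition (E) holds on all of $\hat{\mathcal X}_r$. Some such change of radius is necessary to cover the whole $L_\infty$ ball.

**Proposition 1 (Condition (E) cannot be omitted).** *Fix $\gamma>0$ and $\delta$, and let $\Gamma=\gamma$. There is a sequence of instances in which (N) holds everywhere, yet with probability tending to $1$ some $\hat x\in\hat{\mathcal X}_r$ violates (6) with admissible constants.*

Our proof uses (N) at one noise level, slightly below the level $\sigma_0=\rho/\sqrt{dv_0}$ eventually selected in [1]. At $\sigma_0$ itself, the same proof gives (6) with an extra $K^{-1/2}$. The corresponding term appears in the last display of the original proof and is then dropped without justification. For readers who grant (N) only at $\sigma_0$, Appendix B supplies that missing step.

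**Proposition 2 (The original noise level).** *Theorems 2(ii) and 3(ii) remain true if (N) is assumed only for $\sigma=\sigma_0$.*

### E. Comparison with Earlier Proofs

Table I lists what each step requires for the simultaneous bound.

**Table I. Ingredients of the two proofs.**

| Step | Proof in [1], following [2], [12] | This paper |
|---|---|---|
| Transferability gap | Envelope over $\hat{\mathcal X}_r$, then optimization of a multiplier | One evaluation of the supremum |
| Concentration input | McAllester's PAC-Bayes theorem | Hoeffding's lemma |
| Reference measure | Infinitely many priors and a weighted union bound | One Gaussian weight |
| Selecting the prior | Case split on the perturbation norm, rounding of the variance, bound on the grid index | Not needed |
| Gaussian tail | Quoted bound; remainder $K^{-1/2}$ is dropped | Markov's inequality; remainder $1/K$ is absorbed |

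The grid in [2] lets the bound adapt to a norm that is unknown in advance. The theorem of [1] involves only the budget, so it makes no use of this adaptivity.

The covering proof of [11] does not reach (4) in general. Covering the ball in (E) by balls of radius $\rho/2$ takes at least $(2\Gamma/\rho)^d$ of them, by volume. For $\Gamma\gg\rho$ and $d\gg\log K$, this exceeds $e^{H(v_0)}$ by a factor exponential in $d$.

## V. Conclusion

The transferability bound of [1] follows from Hoeffding's lemma and the inequalities of Markov and Jensen. Because the attack budget is fixed in advance, one Gaussian integral replaces the grid of priors and preserves the explicit confidence term. The stated bound needs no noise assumption. The simultaneous bound holds under the conditions of the original argument, with the budget measured in the Euclidean norm.

## References

[1] M. Zheng, K. Wu, Y. Fan, R. Huang, and B. Wu, "Seeking flat minima over diverse surrogates for improved adversarial transferability: A theoretical framework and algorithmic instantiation," arXiv:2504.16474, 2025.

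[2] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, "Sharpness-aware minimization for efficiently improving generalization," in *ICLR*, 2021.

[3] D. A. McAllester, "PAC-Bayesian model averaging," in *COLT*, 1999.

[4] N. Chatterji, B. Neyshabur, and H. Sedghi, "The intriguing role of module criticality in the generalization of deep networks," in *ICLR*, 2020.

[5] M. Kim et al., "Fisher SAM: Information geometry and sharpness aware minimisation," arXiv:2206.04920, 2022.

[6] H. Luo et al., "Explicit eigenvalue regularization improves sharpness-aware minimization," arXiv:2501.12666, 2025.

[7] O. Catoni, "A PAC-Bayesian approach to adaptive classification," preprint, 2003.

[8] P. Alquier, "User-friendly introduction to PAC-Bayes bounds," *Found. Trends Mach. Learn.*, vol. 17, no. 2, pp. 174–303, 2024.

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

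[10] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, pp. 1302–1338, 2000.

[11] M. D. Norton and J. O. Royset, "Diametrical risk minimization: Theory and computations," arXiv:1910.10844, 2019.

[12] Z. Wang and Y. Mao, "On $f$-divergence principled domain adaptation: An improved framework," arXiv:2402.01887, 2024.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[14] A. A. Fedotov, P. Harremoës, and F. Topsøe, "Refinements of Pinsker's inequality," *IEEE Trans. Inf. Theory*, vol. 49, no. 6, pp. 1491–1498, 2003.

## Appendix A: Proofs

### A. Technical Lemma

**Lemma 1.** *Let $v>1$ and $\sigma=\rho/\sqrt{dv}$. Suppose $\lambda,t>0$ satisfy $\mathbb E\,e^{\lambda(\Delta(z)-t)}\le\delta e^{-H(v)}$ for every $z$. Then, with probability at least $1-\delta$, every $\hat x$ satisfying (E) obeys*

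$$
\mathbb E_gR_{\mathcal S}(\hat x+\sigma g)\le M(\hat x)+t+(ve^{1-v})^{d/2}.
$$

*Proof.* Put $\tau^2=\sigma^2+\Gamma^2/d$, so that $(\tau/\sigma)^d=e^{H(v)}$, and define

$$
Z=(2\pi\sigma^2)^{-d/2}\int_{\mathbb R^d}\exp\Big(\lambda(\Delta(z)-t)-\frac{\|z-x\|_2^2}{2\tau^2}\Big)\,dz.
$$

By Tonelli's theorem, $\mathbb EZ\le\delta e^{-H(v)}(\tau/\sigma)^d=\delta$. Hence $Z\le1$ with probability at least $1-\delta$. Fix a sample in this event, which does not involve $\hat x$.

For any $\hat x$ satisfying (E), the substitution $z=\hat x+\sigma g$ gives

$$
1\ge Z=\mathbb E_g\exp\Big(\lambda\big(\Delta(\hat x+\sigma g)-t\big)+\frac{\|g\|_2^2}{2}-\frac{\|\hat x-x+\sigma g\|_2^2}{2\tau^2}\Big).
$$

By Jensen's inequality, the exponent has mean at most $0$. Its last two terms together have mean

$$
\frac d2-\frac{\|\hat x-x\|_2^2+d\sigma^2}{2\tau^2}\ge0.
$$

Therefore $\mathbb E_g\Delta(\hat x+\sigma g)\le t$.

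Next, $R_{\hat{\mathcal S}}(\hat x+\sigma g)$ is at most $M(\hat x)$ when $\|g\|_2^2\le dv$, and at most $1$ otherwise. Thus

$$
\mathbb E_gR_{\mathcal S}(\hat x+\sigma g)\le M(\hat x)+t+\Pr[\|g\|_2^2>dv].
$$

With $\theta=(1-1/v)/2$, Markov's inequality bounds the last term by

$$
e^{-\theta dv}\,\mathbb E_ge^{\theta\|g\|_2^2}=e^{-\theta dv}(1-2\theta)^{-d/2}=(ve^{1-v})^{d/2}.\qquad\blacksquare
$$

### B. Proof of Theorem 1

We may assume $c_1>0$. Take $(z,s)=(\hat x,c_1)$ in Definition 1, then use (3) and $R_{\mathcal S}(\hat x)\le r$:

$$
c_1R_{\mathcal T}(\hat x)\le\mathrm D+I_{\hat x}(c_1)\le\mathrm D+c_1R_{\mathcal S}(\hat x)+c_1c_2r.
$$

Divide by $c_1$. $\blacksquare$

### C. Proof of Theorem 2

Write $\varepsilon=\varepsilon(\Gamma)$.

**(i)** By (4), $e^{-2K\varepsilon^2}\le\delta$. Apply (2) at $z=\hat x$ with $t=\varepsilon$, and use $R_{\hat{\mathcal S}}(\hat x)\le M(\hat x)$.

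**(ii)** We may assume $\varepsilon<1$, since $R_{\mathcal S}\le1$. Take

$$
v=1+2a+2a^2,\qquad t=\sqrt{\frac{H(v)+\log(1/\delta)}{2K}},\qquad\lambda=4Kt.
$$

By (1), Lemma 1 applies. Since $v\le e^{2a}$, its tail term is at most $e^{-da^2}=1/K$. So, with probability at least $1-\delta$, every $\hat x$ satisfying (E) and (N) has

$$
R_{\mathcal S}(\hat x)\le M(\hat x)+t+\frac1K.
$$

It remains to check that $t+1/K\le\varepsilon$. From $v=v_0+a^2\le v_0e^{a^2}$ we get $H(v)\le H(v_0)+\frac12\log K$. Together with (4) and $C>4$, this gives $2K\varepsilon^2\ge2Kt^2+4$. Hence $t<\varepsilon<1$, and

$$
\varepsilon-t=\frac{\varepsilon^2-t^2}{\varepsilon+t}\ge\frac{2/K}{2}=\frac1K.\qquad\blacksquare
$$

This completes the proof of Theorem 3.

## Appendix B: Complements on the Hypotheses

### A. Proof of Proposition 1

Let $d=8K$, $\rho=\gamma\sqrt d/2$ and $r=1/2$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the vertices $x+\{\pm\gamma\}^d$. Greedy selection therefore gives $N\ge e^K$ vertices $z_1,\dots,z_N$ at pairwise Hamming distance greater than $d/4$. Their Euclidean distances exceed $2\rho$, so the closed balls $B_j$ of radius $\rho$ around them are disjoint. Let $B_0$ be the rest of $\mathbb R^d$.

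Let $P_{\mathcal S}=P_{\mathcal T}$ be uniform on $[0,1]^{N+1}$, with coordinates $w^{(0)},\dots,w^{(N)}$. Set

$$
\ell_w(z)=\mathbf 1\{w^{(j)}>1/2\}\qquad(z\in B_j).
$$

Both population risks equal $1/2$ everywhere. Thus (N) holds, and every $z_j$ lies in $\hat{\mathcal X}_r$.

Take $\phi(u)=|u-1|$, so that $\phi^*(s)=s$ on $[-1,1]$. Choosing $\alpha=0$ shows that $c_1=1$, $c_2=0$ are admissible. Also $\mathrm D\le0$, because $I_z(s)\ge sR_{\mathcal S}(z)=sR_{\mathcal T}(z)$. At $z_j$, inequality (6) therefore implies

$$
\tfrac12\le M(z_j)+\varepsilon(\gamma).
$$

The events $\{M(z_j)=0\}$ are independent, each with probability $2^{-K}$. At least one occurs with probability at least $1-\exp(-(e/2)^K)$, which tends to $1$. On the other hand, $H(v_0)\le dv_0\gamma^2/(2\rho^2)=2v_0\le8$, so $\varepsilon(\gamma)=O(\sqrt{\log K/K})\to0$. $\blacksquare$

**Remark 1.** Even Theorem 3(i) fails for general nonnegative losses. Let the loss, at every input, be $1/q$ with probability $q$ and $0$ otherwise. Take $P_{\mathcal T}=P_{\mathcal S}$, $\phi(u)=|u-1|$, $r=1$, $c_1=q$ and $c_2=0$. Fix $K$ so large that $\varepsilon(\gamma)<1$. Then (6) fails with probability at least $(1-q)^K$, which tends to $1$ as $q\to0$.

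### B. Proof of Proposition 2

It suffices to prove (5) simultaneously. Write $\varepsilon=\varepsilon(\Gamma)$.

**Case $a\ge1$.** Here the dimension is small enough for the argument of Norton and Royset [11]. In the ball (E), take a maximal set of points at pairwise distance greater than $\rho/2$. By volume, its size $N$ is at most $(1+4\Gamma/\rho)^d$. By maximality, the ball is a union of $N$ nonempty sets $U_j$ of diameter at most $\rho$.

Cauchy–Schwarz gives $(1+4\Gamma/\rho)^2\le5(1+4\Gamma^2/\rho^2)$. Since $v_0\ge4$ and $d\le\log K$, it follows that $\log N\le H(v_0)+\log K$. Hence $t=\sqrt{\log(N/\delta)/(2K)}<\varepsilon$.

Before sampling, choose $z_j\in U_j$ with $R_{\mathcal S}(z_j)\ge\sup_{U_j}R_{\mathcal S}-(\varepsilon-t)$. By (2) and a union bound, with probability at least $1-\delta$ all $j$ satisfy $\Delta(z_j)\le t$. Every $\hat x\in U_j$ then satisfies

$$
R_{\mathcal S}(\hat x)\le R_{\hat{\mathcal S}}(z_j)+\varepsilon\le M(\hat x)+\varepsilon.
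$$

**Case $a<1$.** Now $\log(1+a)\le a-a^2/4$, so

$$
(v_0e^{1-v_0})^{d/2}\le e^{-3da^2/4}=K^{-3/4}.
$$

It therefore suffices to verify the hypothesis of Lemma 1 for $v=v_0$ and $t=\varepsilon-K^{-3/4}$. This $t$ is positive because $\varepsilon^2>2/K$.

We use the fourth-order Pinsker inequality (see [14]). It states that the relative entropy of two Bernoulli laws satisfies

$$
\mathrm{kl}(q\|\mu)\ge\psi(\mu-q),\qquad\psi(u)=2u^2+\tfrac49u^4.
$$

Let $X\in[0,1]$ have mean $\mu$. Put $s=\psi'(t)>0$ and $q=\mu e^{-s}/(1-\mu+\mu e^{-s})$. Convexity of the exponential gives the first inequality below. The Pinsker inequality and convexity of $\psi$ give the second:

$$
\log\mathbb Ee^{s(\mu-X)}\le s\mu+\log(1-\mu+\mu e^{-s})
=s(\mu-q)-\mathrm{kl}(q\|\mu)\le st-\psi(t).
$$

With $\lambda=Ks$, independence yields $\mathbb Ee^{\lambda(\Delta(z)-t)}\le e^{-K\psi(t)}$.

Put $b=K^{1/4}t$. The maximum of $4b-\frac49b^4$ is $3(9/4)^{1/3}<4$, so

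$$
2K\varepsilon^2-K\psi(t)=4b-\tfrac49b^4+\frac2{\sqrt K}\le4+\frac2{\sqrt K}.
$$

On the other hand, (4) and $\frac K{K-1}C\ge4+\frac4K$ give

$$
2K\varepsilon^2\ge H(v_0)+\log\frac1\delta+4+\log K+\frac4K.
$$

Finally, $\log K+4/K\ge\frac14+4/K\ge2/\sqrt K$. Thus $K\psi(t)\ge H(v_0)+\log(1/\delta)$, which is the hypothesis of Lemma 1. $\blacksquare$
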